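\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bb}{\mathsf b}
\newcommand{\cc}{\mathsf c}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Insensitizing Controls Acting Only Through the Noise for Coupled Stochastic Parabolic Systems with Deterministic Coefficients}}
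\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a system of two coupled linear stochastic parabolic equations can be insensitized with no control in the drift. The sentinel is that of Boulite, Elgrou and Rhandi, built from localized observations of the two states and their gradients. For deterministic coefficients we give a positive answer under two hypotheses: the multiplicative noise detects both components on some ball, and the sentinel detects both components. In each case the detection may be direct or through a coupling term. The controls enter only the diffusion terms and are supported where the noise coefficient is nonzero. This set may be arbitrarily small and disjoint from all observation regions, in any space dimension. The unperturbed initial state is zero, and the sources are square integrable against a weight $\exp(Mt^{-3})$. We also obtain a necessary and sufficient condition when the sentinel involves both components, the drift couplings are constant and of order zero, the principal parts are proportional and time independent, and the noise coefficient is a nonzero continuous profile times a constant matrix. It is a Kalman rank condition on that matrix, and it does not depend on the observation regions.
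\end{abstract}

\section{Introduction and Main Results}

Fix $T>0$ and a smooth bounded connected open set $G\subset\R^N$, $N\ge1$. Write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\partial G$, and let $\cO_1,\dots,\cO_4$ be nonempty open subsets of $G$. We put $\HH=L^2(G;\R^2)$ and $\VV=H^1_0(G;\R^2)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ stand for the $L^2(G)$ norm and inner product, and the latter also for the duality between $\VV'$ and $\VV$. Let $W$ be a real Brownian motion with augmented natural filtration $\{\cF_t\}$, and let $L^2_\cF(0,T;\mathcal X)$ be the space of square integrable adapted processes with values in $\mathcal X$.

For $Y=(y,z)^\top$ and $i=1,2$, set
\begin{equation}\label{opA}
(\cA(t)Y)_i=\cL_iY_i+a_{i1}y+a_{i2}z+B_{i1}\cdot\nabla y+B_{i2}\cdot\nabla z,
\qquad \cL_i=\nabla\cdot(\sigma^i(t,x)\nabla),
\end{equation}
and let $\bb=(b_{ij})_{1\le i,j\le2}$ be the noise matrix. \emph{All coefficients are deterministic.} The matrices $\sigma^i$ are symmetric and uniformly positive definite, with entries in $C^1([0,T];W^{2,\infty}(G))$. Moreover $a_{ij},b_{ij}\in L^\infty(Q)$ and $B_{ij}\in L^\infty(Q;\R^N)$. We study the system
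\begin{equation}\label{sys}
\begin{cases}
dY=(\cA Y+\xi)\,dt+(\bb Y+u)\,dW(t)&\text{in }Q,\\
Y=0&\text{on }\Sigma,\\
Y(0)=(\tau_1\widehat y_0,\tau_2\widehat z_0)^\top&\text{in }G,
\end{cases}
\end{equation}
where the source $\xi$ and the control $u$ belong to $L^2_\cF(0,T;\HH)$. For $\beta\in[0,1]$, the sentinel is
\begin{gather*}
\Phi^\beta=\frac12\,\E\int_0^T\cQ(Y)\,dt,\\
\cQ(Y)=(1-\beta)\int_G\big(\chi_{\cO_1}z^2+\chi_{\cO_2}|\nabla z|^2\big)dx
+\beta\int_G\big(\chi_{\cO_3}y^2+\chi_{\cO_4}|\nabla y|^2\big)dx .
\end{gather*}
We write $\cQ(\cdot,\cdot)$ for the associated symmetric bilinear form. A control $u$ \emph{insensitizes} $\Phi^\beta$ if
\begin{equation}\label{ins}
\frac{\partial\Phi^\beta}{\partial\tau_1}\Big|_{\tau_1=\tau_2=0}
=\frac{\partial\Phi^\beta}{\partial\tau_2}\Big|_{\tau_1=\tau_2=0}=0
\qquad\text{for all }(\widehat y_0,\widehat z_0)\in\HH .
\end{equation}
Since $\cF_0$ is trivial, this covers all $\cF_0$-measurable perturbations.

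Boulite, Elgrou and Rhandi \cite{BER} achieve \eqref{ins} with two kinds of controls. One or two drift controls $u_1,u_2$ act in regions that must meet the observation regions. Two further controls $u=(u_3,u_4)^\top$ act in the diffusion on all of $G$, and those authors ask whether these can be dropped. We ask the opposite question.

\begin{center}
\emph{Can the drift controls be dropped, and if so, where must the diffusion controls act?}
\end{center}

The mean of the solution of \eqref{sys} does not depend on $u$, so this system is neither null nor approximately controllable. Nevertheless it can be insensitized, and it is enough to act where the noise acts.

We say that $\Phi^\beta$ is \emph{insensitizable through the noise with exponent $r$} if the following holds. For every $T_0\in(0,T]$ there are $M,C>0$ such that, for every source $\xi$ making the right-hand side of \eqref{cost} finite, there is $v\in L^2_\cF(0,T;\HH)$, vanishing for $t>T_0$, for which $u=\bb v$ insensitizes $\Phi^\beta$ and
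\begin{equation}\label{cost}
\E\iint_Q|v|^2\,dx\,dt\le C\,\E\iint_Q\exp(Mt^{-r})\,|\xi|^2\,dx\,dt .
\end{equation}
Such a control vanishes wherever $\bb$ does, and it does not enter an equation that carries no noise.

\medskip\noindent\textbf{Assumptions.}
Call a coefficient $a$ \emph{definite} on a ball $\cB$ if, for some $a_0>0$, either $a\ge a_0$ a.e.\ in $(0,T)\times\cB$ or $-a\ge a_0$ a.e.\ in $(0,T)\times\cB$. Other conditions ``on $\cB$'' are also meant a.e.\ in $(0,T)\times\cB$.

Assumption \textbf{(N)} says that the noise detects both components. It requires one of the following on some ball $\cB\Subset G$.
\begin{description}
\item[(N1)] There is a constant matrix $J$ such that $\bb\kappa\cdot J\kappa\ge|\kappa|^2$ for all $\kappa\in\R^2$.
\item[(N2)] $b_{11}=b_{21}=0$, $B_{21}=0$, $a_{21}$ is definite, and one of $b_{12},b_{22}$ is definite. The same condition with the indices $1$ and $2$ exchanged is also allowed.
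\end{description}
For instance, (N1) holds with $J=2\bb(x_0)^{-\top}$ if $\bb=\bb(x)$ is continuous and invertible at one point $x_0\in G$.

Assumption \textbf{(S)} says that the sentinel detects both components. It requires one of the following.
\begin{description}
\item[(S1)] $\beta\in(0,1)$, and either $\cO_1\cap\cO_3\ne\emptyset$ or $a_{12},a_{21},B_{12},B_{21}$ vanish identically.
\item[(S2)] $\beta<1$, and on some ball $\cB'\Subset\cO_1$, $B_{21}=0$ and $a_{21}$ is definite.
\item[(S3)] $\beta<1$, and $b_{21}$ is definite on some ball $\cB'\Subset\cO_1$.
\end{description}
The mirror images of (S2) and (S3), with $\beta>0$, $\cO_3$, $a_{12}$, $B_{12}$ and $b_{12}$, are also allowed. No relation between $\cB$ and the regions $\cO_i$ is assumed.

Our first result concerns general coefficients.

\begin{thm}[Variable coefficients]\label{thm1}
Let the coefficients be deterministic, and assume \textnormal{(N)} and \textnormal{(S)}. Then $\Phi^\beta$ is insensitizable through the noise with exponent $3$. If moreover $\beta\in(0,1)$ and $\cB\subset\cO_1\cap\cO_3$, the same holds with exponent $1$.
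\end{thm}

As an example, take any ball $\cB\Subset G$ and the system
\[
dy=(\Delta y+\xi_1)\,dt,\qquad dz=(\Delta z+y+\xi_2)\,dt+\chi_\cB\,(z+v)\,dW(t).
\]
Here (N2) and (S2) hold for each $\beta\in[0,1)$. Thus, for sources as in \eqref{cost} with $r=3$, one scalar control supported in $\cB$ insensitizes $\Phi^\beta$, wherever the four observation regions lie.

Our second result is an exact criterion for constant couplings.

\begin{thm}[Kalman condition on the noise]\label{thm2}
Suppose that $\cL_i=d_i\cL$, where $d_i>0$ and $\cL=\nabla\cdot(\sigma(x)\nabla)$, that $B_{ij}=0$, and that $A=(a_{ij})$ is constant. Suppose that $\bb=b(x)\bb_0$, with $\bb_0$ a constant matrix and $b\in C(\overline G)$, $b\not\equiv0$. Let $\beta\in(0,1)$, or let $\beta\in\{0,1\}$ and assume \textnormal{(S)}. Put $D=\operatorname{diag}(d_1,d_2)$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\Phi^\beta$ is insensitizable through the noise with exponent $3$.
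\item For every deterministic $\xi\in L^2(0,T;\HH)$ vanishing near $t=0$, some $u\in L^2_\cF(0,T;\HH)$ insensitizes $\Phi^\beta$.
\item For every Dirichlet eigenvalue $\lambda_k$ of $-\cL$,
\[
\operatorname{rank}\begin{pmatrix}\bb_0\\ \bb_0(A-\lambda_kD)\end{pmatrix}=2 .
\]
\end{enumerate}
\end{thm}

Insensitizing controls go back to Lions \cite{Lions}. For the heat equation with overlapping control and observation regions, the approximate problem was solved in \cite{BF} and the exact one in \cite{dT}. Gradient sentinels were treated in \cite{Gue}. For disjoint regions, Kavian and de Teresa \cite{KdT} proved the unique continuation property that gives approximate insensitization. We know of no published exact result for parabolic equations in dimension $N\ge2$ that allows arbitrary disjoint regions.

For forward stochastic equations we refer to \cite{YS,BBEO,BEMR} and to \cite{BER}, which is the closest work to ours. These papers all use a drift control, and the case of disjoint regions is raised in \cite[Remark 1.2]{BBEO}. The diffusion control appears there as an auxiliary device, inherited from the null controllability theorem of Tang and Zhang \cite{TZ}. Recent work on null controllability has aimed at removing it. This is possible for analytic noise coefficients on the torus \cite{LW}, and impossible for some smooth compactly supported ones \cite{HL}. Theorem~\ref{thm1} allows compactly supported and discontinuous noise coefficients. Condition (iii) has the form of the Kalman condition of \cite{ABDG}, with $\bb_0^\top$ in place of the control matrix. A different rank condition, for null controllability of backward stochastic systems, is studied in \cite{Fad}.

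The proofs rest on a positivity property. By duality, a control $u=\bb v$ corresponds to the observation $\bb^\top P(t)\bb\,q$ of the uncontrolled state $q$, where $P(t)\ge0$ solves a Lyapunov equation. Pairing this observation with $q$ gives $\langle P\bb q,\bb q\rangle$. This is the observed energy of a \emph{new} trajectory, started from $\bb q(t)$ at time $t$. The problem therefore splits in two. The sentinel recovers a smoothed version of $\bb q$, and this smoothed version recovers $q$. The two steps take place in unrelated parts of $G$, which is why no overlap is needed.

\begin{rmk}
Conditions \textnormal{(S1)} and \textnormal{(S2)} follow from the assumptions made in \cite{BER} for $\beta\in(0,1)$ and $\beta=0$, respectively. We need no condition on $\cO_2$ or $\cO_4$. For $\beta=0$, the coefficient $b_{21}$ must vanish in \cite{BER}, whereas by \textnormal{(S3)} it can here replace the drift coupling $a_{21}$.
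\end{rmk}

\begin{rmk}
Our theorems do not contain those of \cite{BER}, which allow random coefficients and $\bb=0$, and always have exponent $1$. Some hypothesis on $\bb$ is unavoidable here, by Theorem~\ref{thm2}. We do not know whether Theorem~\ref{thm1} holds for random coefficients, nor whether the exponent $3$ is optimal.
\end{rmk}

\begin{rmk}
If $\bb=b\,\mathrm{Id}$ with a constant $b\ne0$, formula \eqref{moment} below shows that $u=-\xi/b$ is insensitizing. This illustrates the mechanism: the It\^o correction cancels the source in the correlation between $Y$ and its linearization. The formula is not available when $\bb$ is localized, singular, or does not commute with $P(t)$.
\end{rmk}

Section~\ref{sec2} introduces $P(t)$ and reformulates \eqref{ins}. Section~\ref{sec3} contains the weighted estimates, all of which concern deterministic equations. Section~\ref{sec4} turns them into a stochastic observability inequality. The two theorems are proved in Section~\ref{sec5}.

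\section{From Insensitizing Control to a Lyapunov Operator}\label{sec2}

For $f\in\HH$ and $0\le t\le s\le T$, let $q(s)=U(s,t)f$ and $m(s)=S(s,t)f$ be the variational solutions, with Dirichlet conditions, of
\[
dq=\cA q\,ds+\bb q\,dW(s),\quad q(t)=f,\qquad\text{and}\qquad \partial_sm=\cA m,\quad m(t)=f .
\]
The usual energy estimate gives
\begin{equation}\label{energy}
\sup_{t\le s\le T}\|m(s)\|^2+\int_t^T\|\nabla m\|^2ds\le C\|f\|^2,
\end{equation}
and the same bound holds for $q$ in mean square. Since the coefficients are deterministic,
\begin{equation}\label{cond}
\E[q(s)\mid\cF_{s'}]=S(s,s')q(s'),\qquad t\le s'\le s .
\end{equation}
Define symmetric nonnegative operators $P(t)$ on $\HH$, bounded uniformly in $t$, by
\[
\langle P(t)f,f'\rangle=\E\int_t^T\cQ\big(U(s,t)f,U(s,t)f'\big)\,ds .
\]
The next identities are of a standard type in linear-quadratic control \cite{Ich}. We include the proof because $\cQ$ is bounded only on $\VV$.

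\begin{prop}\label{prop:dual}
Let $Y$ solve the equation in \eqref{sys} on $(t,T)$ with $Y(t)=f'\in\HH$, and let $q=U(\cdot,t)f$ and $m=S(\cdot,t)f$. Then
\begin{gather}
\E\int_t^T\cQ(Y,q)\,ds=\langle P(t)f',f\rangle+\E\int_t^T\big[\langle\xi,Pq\rangle+\langle u,P\bb q\rangle\big]ds,\label{dual}\\
\langle P(t)f,f\rangle=\int_t^T\big[\cQ(m)+\langle P\bb m,\bb m\rangle\big]ds .\label{lyap}
\end{gather}
Moreover, $u$ insensitizes $\Phi^\beta$ if and only if
\begin{equation}\label{moment}
\E\int_0^T\big[\langle\xi,Pq\rangle+\langle u,P\bb q\rangle\big]dt=0
\qquad\text{for all }q=U(\cdot,0)f,\quad f\in\HH .
\end{equation}
\end{prop}

\begin{proof}
Let $\pi_j$ be the componentwise projection onto the first $j$ eigenfunctions of the Dirichlet Laplacian. Let $\cA_j,\bb_j,\cQ_j$ be the compressions of $\cA,\bb,\cQ$ to its range, and let $Y_j,q_j$ be the Galerkin approximations. The energy estimate for $Y_j-\pi_jY$ bounds its norm in $L^2_\cF(t,T;\VV)$ by a constant times that of $Y-\pi_jY$. Hence $Y_j\to Y$ in this space, and likewise $q_j\to q$.

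Let $P_j$ solve the matrix equation
\[
-P_j'=\cA_j^*P_j+P_j\cA_j+\bb_j^*P_j\bb_j+\cQ_j,\qquad P_j(T)=0 .
\]
It\^o's formula for $\langle P_jY_j,q_j\rangle$ gives \eqref{dual} for the approximations. The case $\xi=u=0$ shows that $P_j(s)\pi_j$ is bounded uniformly in $j$ and $s$, and converges weakly to $P(s)$ for each $s$. Dominated convergence now gives \eqref{dual}.

The function $Y=m$ solves the equation in \eqref{sys} with $\xi=0$ and $u=-\bb m$. Since $\E q=m$, \eqref{dual} gives \eqref{lyap}.

Finally, the derivatives in \eqref{ins} equal $\E\int_0^T\cQ(Y,q)\,dt$, where $Y(0)=0$ and $q(0)$ is $(\widehat y_0,0)^\top$ or $(0,\widehat z_0)^\top$. So \eqref{ins} is equivalent to \eqref{moment}.
\end{proof}

\section{Weighted Estimates on Short Time Intervals}\label{sec3}

\subsection{Preliminary Estimates}

We use the Carleman inequality of Fursikov and Imanuvilov \cite{FI}, with its dependence on the length of the time interval; see \cite[Section 2]{GBdT}. Let $\cB_0\Subset G$ be a ball. There are a positive function $\psi\in C^2(\overline G)$ and constants $C,\lambda_*$, independent of the interval $I=(t,t+\delta)\subset(0,T)$, with the following property. Put $\gamma(s)=[(s-t)(t+\delta-s)]^{-1}$ and $\theta=e^{-\lambda\gamma\psi}$. Then
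\[
\iint_{I\times G}\theta^2\big(\lambda^3\gamma^3\varphi^2+\lambda\gamma|\nabla\varphi|^2\big)
\le C\iint_{I\times G}\theta^2\big(F^2+\chi_{\cB_0}\lambda^3\gamma^3\varphi^2\big)
\]
for $\lambda\ge\lambda_*(\delta+\delta^2)$ and every Dirichlet solution of $\partial_s\varphi-\cL_i\varphi=F\in L^2(I\times G)$.

\begin{lm}\label{lm:obs}
For every ball $\cB_0\Subset G$ there is $C>0$ such that, for $0<\delta\le1$, $t+\delta\le T$ and $f\in\HH$,
\[
\|S(t+\delta,t)f\|\le e^{C/\delta}\,\|S(\cdot,t)f\|_{L^2((t,t+\delta)\times\cB_0)} .
\]
\end{lm}

\begin{proof}
Add the Carleman inequalities for the two components, with $\lambda=\lambda'\delta$ and $\lambda'$ a large constant. Since $\lambda\gamma\ge4\lambda'$, the lower-order terms are absorbed. The weight $\theta^2\lambda^3\gamma^3$ is bounded, and it is at least $e^{-C/\delta}$ on the middle third of $I$. We conclude by \eqref{energy}.
\end{proof}

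The next lemma is a form of the Dirichlet quotient argument of Bardos and Tartar \cite{BT}. It replaces spectral projections, which are not available for $\cA(t)$.

\begin{lm}\label{lm:conv}
There are $C_0,c_0>0$ such that, for $0<h\le\delta$, $t+\delta\le T$, $\mu>0$ and $f\in\HH$,
\[
\|S(t+h,t)f\|\le C_0e^{C_0\mu\delta}\|S(t+\delta,t)f\|+C_0e^{-c_0\mu h}\|f\| .
\]
\end{lm}

\begin{proof}
Let $m=S(\cdot,t)f$. We may assume $m(t+h)\neq0$, so that $m\ne0$ on $[t,t+h]$. Put $\mathbf L=\operatorname{diag}(\cL_1,\cL_2)$ and $\mathfrak a=-\langle\mathbf Lm,m\rangle$. Then $m'=\mathbf Lm+F$ with $\|F\|^2\le C\mathfrak a$, and $m$ is a strong solution for $s>t$.

As long as $m\neq0$, set $\Lambda=\mathfrak a/\|m\|^2$. Using $\langle\mathbf Lm+\Lambda m,m\rangle=0$ and the boundedness of $\partial_t\sigma^i$, we find
\[
\Lambda'\|m\|^2\le C\mathfrak a-2\|\mathbf Lm+\Lambda m\|^2-2\langle\mathbf Lm+\Lambda m,F\rangle\le C\mathfrak a .
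\]
Therefore
\[
\Lambda'\le C\Lambda,\qquad \tfrac12\Lambda-C\le-(\log\|m\|)'\le2\Lambda+C .
\]
If $\Lambda(t+h)\le\mu$, then $\Lambda\le C\mu$ at later times. So $m$ does not vanish, and $\|m(t+h)\|\le Ce^{C\mu\delta}\|m(t+\delta)\|$. If $\Lambda(t+h)>\mu$, then $\Lambda\ge c\mu$ on $(t,t+h]$, and $\|m(t+h)\|\le Ce^{-c\mu h/2}\|f\|$.
\end{proof}

\subsection{A Localizing Weight}

Fix balls $\cB_0\Subset\cB\Subset G$ and a function $\zeta\in C_c^\infty((0,1)\times\cB)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac13,\frac23]\times\cB_0$. Let $K\ge1$, $0<\delta\le1$, $0\le t_0\le T-2\delta$ and $I=(t_0,t_0+\delta)$. Define
\[
\rho(t,x)=\exp\Big(\frac K\delta\Big[2\zeta\Big(\frac{t-t_0}\delta,x\Big)-1\Big]\Big),
\qquad \|\varphi\|_\rho^2=\iint_{I\times G}\rho^2|\varphi|^2\,dx\,dt .
\]
In this subsection, constants may depend on $K$, but not on $\delta$ or $t_0$. We have
\begin{equation}\label{rho}
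\rho\le e^{K/\delta},\qquad|\nabla\rho|\le C\delta^{-1}\rho,\qquad|\partial_t\rho|\le C\delta^{-2}\rho .
\end{equation}
Also, $\rho=e^{-K/\delta}$ outside $\cB$ and at both ends of $I$.

Let $\widetilde\cA$ be any operator of the form \eqref{opA}, with coefficients marked by tildes. It will be $\cA$ itself, except in the proof of Theorem~\ref{thm2}. We call $(\widetilde\cA,\cB,\Pi)$ \emph{admissible} in either of two cases:
\begin{itemize}
\item $\Pi=\mathrm{Id}$;
\item $\Pi=\operatorname{diag}(0,1)$, and on $\cB$ we have $\widetilde B_{21}=0$ and $\widetilde a_{21}$ definite (or the same with the indices exchanged).
\end{itemize}
For a Dirichlet solution $n$ of $\partial_tn=\widetilde\cA n$ on $I$, we write
\[
X=\|\Pi n\|_\rho,\qquad \eps=e^{-K/\delta}\|n(t_0)\| .
\]
By \eqref{energy},
\begin{equation}\label{ext}
\|\rho n(t_0)\|^2+\|\rho n(t_0+\delta)\|^2+\iint_{I\times(G\setminus\cB)}\rho^2\big(|n|^2+|\nabla n|^2\big)\le C\eps^2 .
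\end{equation}

\begin{lm}\label{lm:loc}
Let $(\widetilde\cA,\cB,\Pi)$ be admissible. There is $K_0\geq1$ such that, for every $K\ge K_0$,
\[
\|n(t_0+\delta)\|+\delta\,\|\nabla\Pi n\|_\rho\le C(X+\eps).
\]
\end{lm}

\begin{proof}
Put $X_i=\|n_i\|_\rho$ and $V_i=\|\nabla n_i\|_\rho$. We first prove
\begin{equation}\label{loc1}
\delta^2\|n\|_\rho+\delta\|\nabla\Pi n\|_\rho\le C(X+\eps).
\end{equation}

\noindent\textbf{Step 1. The case $\Pi=\mathrm{Id}$.}
Test the system with $\rho^2n$. By \eqref{rho}, \eqref{ext} and Young's inequality,
\begin{equation}\label{cacc}
V_1+V_2\le C\delta^{-1}(X_1+X_2)+C\eps .
\end{equation}
This gives \eqref{loc1}.

\smallskip\noindent\textbf{Step 2. The case $\Pi=\operatorname{diag}(0,1)$.}
Estimate \eqref{cacc} still holds. Put $Z=V_2+\delta^{-1}X_2+\eps$. Integrals containing $\widetilde B_{21}$ are taken outside $\cB$, so they are $O(\eps^2)$ by \eqref{ext}. Testing the second equation with $\rho^2n_2$ therefore gives
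\begin{equation}\label{cacc2}
Z^2\le C\big(\delta^{-2}X_2^2+X_1X_2+\eps^2\big).
\end{equation}
As is usual for cascade systems \cite{dT,GBdT,BER}, we next integrate $\frac d{dt}\int_G\rho^2n_1n_2$ over $I$. The second equation produces the term $\iint\rho^2\widetilde a_{21}n_1^2$, whose absolute value is at least $a_0X_1^2-C\eps^2$. Estimating the other terms by \eqref{rho} and \eqref{ext}, we get
\[
a_0X_1^2\le C(V_1+\delta^{-1}X_1)(V_2+\delta^{-1}X_2)+CX_2(X_2+V_2)+C\eps^2 .
\]
By \eqref{cacc}, $V_1\le C\delta^{-1}X_1+CZ$. Thus $X_1^2\le C\delta^{-1}X_1Z+CZ^2$, and so $X_1\le C\delta^{-1}Z$. Inserting this in \eqref{cacc2} yields $Z\le C(\delta^{-1}X_2+\eps)$. These two bounds give \eqref{loc1}.

\smallskip\noindent\textbf{Step 3. The final state.}
Apply Lemma~\ref{lm:obs} to $\widetilde\cA$ on the middle third of $I$, where $\rho=e^{K/\delta}$ on $\cB_0$. Together with \eqref{energy}, this gives
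\[
\|n(t_0+\delta)\|\le Ce^{(C_1-K)/\delta}\|n\|_\rho ,
\]
with $C_1$ independent of $K$. Take $K_0=C_1+1$, and use $e^{-1/\delta}\le\delta^2$ and \eqref{loc1}.
\end{proof}

The gradient bound in Lemma~\ref{lm:loc} has the same weight on both sides. It says that, in this weight, $\Pi n$ has frequencies of order at most $\delta^{-1}$. In a pairing with $\Pi n$, a rough function can therefore be replaced by its evolution over a time much shorter than $\delta^2$.

\begin{lm}\label{lm:rep}
Let $(\widetilde\cA,\cB,\Pi)$ be admissible and $K\ge K_0$. Let $J$ be a constant matrix, and let $\cc\in L^\infty(Q;\R^{2\times2})$ satisfy $\cc=\cc\Pi$ on $\cB$. Put
\[
g=\cc n,\qquad w_h(t)=S(t+h,t)g(t).
\]
Then, for $0<\eta\le1$ and $0<h\le\eta\delta^2$,
\[
\Big|\iint_{I\times\cB}\rho^2g\cdot J\Pi n\Big|
\le e^{K/\delta}X\,\|J^\top w_h\|_{L^2(I\times\cB)}+C\sqrt\eta\,X^2+C\eps^2,
\]
with $C$ independent of $\eta$ and $h$.
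\end{lm}

\begin{proof}
Fix $t\in I$ with $n(t)\in\VV$. Freeze the weight at $\rho=\rho(t,\cdot)$, and put $\varphi=J\Pi n(t)$ and $w(s)=S(s,t)g(t)$. By \eqref{rho},
\[
\frac d{ds}\|\rho w\|^2+c\|\rho\nabla w\|^2\le C\delta^{-2}\|\rho w\|^2 .
\]
Since $h\le\delta^2$, the Gronwall and Cauchy--Schwarz inequalities give
\[
\int_t^{t+h}\big(\|\rho\nabla w\|+\|\rho w\|\big)ds\le C\sqrt h\,\|\rho g(t)\| .
\]
Consequently,
\begin{equation}\label{short}
|\langle w_h(t)-g(t),\rho^2\varphi\rangle|
=\Big|\int_t^{t+h}\langle\cA w,\rho^2\varphi\rangle\,ds\Big|
\le C\sqrt h\,\|\rho g(t)\|\big(\|\rho\nabla\varphi\|+\delta^{-1}\|\rho\varphi\|\big).
\end{equation}
Since $\cc=\cc\Pi$ on $\cB$, \eqref{ext} gives $\|g\|_\rho\le C(X+\eps)$. Integrating \eqref{short} over $I$ and using Lemma~\ref{lm:loc}, we obtain
\[
\Big|\iint_{I\times G}\rho^2(w_h-g)\cdot J\Pi n\Big|\le C\sqrt\eta\,(X+\eps)^2 .
\]
The part of this integral outside $\cB$ is $O(\eps^2)$, because $\|w_h(t)\|+\|g(t)\|\le C\|n(t_0)\|$. On $I\times\cB$, we bound the term containing $w_h$ by the Cauchy--Schwarz inequality and $\rho\le e^{K/\delta}$.
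\end{proof}

We will also use the following consequence of \eqref{lyap}:
\begin{equation}\label{aver}
\int_0^{\eta\delta^2}\cQ(w_h(t))\,dh\le\langle P(t)g(t),g(t)\rangle .
\end{equation}

\subsection{Estimate Associated with the Sentinel}

\begin{prop}\label{prop:S}
Assume \textnormal{(S)}. There is $C>0$ such that, for $0<h\le\delta\le1$, $t_0+2\delta\le T$ and $f\in\HH$,
\begin{equation}\label{estS}
\|S(t_0+h,t_0)f\|\le e^{C/\delta}\langle P(t_0)f,f\rangle^{1/2}+Ce^{-c_0h/\delta^2}\|f\| .
\end{equation}
In particular, $\langle P(t)f,f\rangle>0$ for $t<T$ and $f\ne0$.
\end{prop}

\begin{proof}
Let $m=S(\cdot,t_0)f$. It suffices to prove, for one fixed $K\ge C_0+c_0$, that
\begin{equation}\label{estS0}
\|m(t_0+\delta)\|\le e^{C/\delta}\langle P(t_0)f,f\rangle^{1/2}+Ce^{-K/\delta}\|f\| .
\end{equation}
Indeed, Lemma~\ref{lm:conv} with $\mu=\delta^{-2}$ then gives \eqref{estS}, because $h/\delta^2\le1/\delta$. Letting $h=\delta\to0$ in \eqref{estS} gives the last assertion. Below we take $\widetilde\cA=\cA$, $n=m$ and $K=\max(K_0,C_0+c_0)$.

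\smallskip\noindent\textbf{Step 1. Cases (S1) and (S2).}
By \eqref{lyap}, $\int_I\cQ(m)\,dt\le\langle P(t_0)f,f\rangle$. Under (S1), apply Lemma~\ref{lm:obs} on a ball in $\cO_1\cap\cO_3$. If the drift is uncoupled, apply it instead to $(f_1,0)^\top$ on a ball in $\cO_3$, and to $(0,f_2)^\top$ on a ball in $\cO_1$. Under (S2), apply Lemma~\ref{lm:loc} on $\cB'$ with $\Pi=\operatorname{diag}(0,1)$, and note that
\[
X\le e^{K/\delta}\|m_2\|_{L^2(I\times\cB')}+C\eps .
\]
In each case \eqref{estS0} follows.

\smallskip\noindent\textbf{Step 2. Case (S3).}
Apply Lemma~\ref{lm:rep} on $\cB'$ with $\Pi=\mathrm{Id}$, $\cc=\bb$ and $J\kappa=(0,\kappa_1)^\top$. Then
\[
g\cdot Jm=b_{21}m_1^2+b_{22}m_1m_2,\qquad |J^\top w_h|=|(w_h)_2| .
\]
Since $b_{21}$ is definite, the lemma and \eqref{ext} give
\[
X^2\le Ce^{K/\delta}X\big(\|m_2\|_{L^2(I\times\cB')}+\|(w_h)_2\|_{L^2(I\times\cB')}\big)+C\sqrt\eta\,X^2+C\eps^2 .
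\]
Fix $\eta$ small. As $\cB'\subset\cO_1$ and $\beta<1$, we obtain
\[
X^2\le Ce^{2K/\delta}\int_I\big[\cQ(m)+\cQ(w_h)\big]dt+C\eps^2 .
\]
Average over $h\in(0,\eta\delta^2)$, and use \eqref{aver} and then \eqref{lyap}. This gives
\[
X^2\le C\delta^{-2}e^{2K/\delta}\int_I\big[\cQ(m)+\langle P\bb m,\bb m\rangle\big]dt+C\eps^2
\le C\delta^{-2}e^{2K/\delta}\langle P(t_0)f,f\rangle+C\eps^2 .
\]
Now Lemma~\ref{lm:loc} gives \eqref{estS0}. The mirror cases follow by exchanging the components.
\end{proof}

\subsection{Estimate Associated with the Noise}

\begin{prop}\label{prop:N}
Assume \textnormal{(S)}. Let $(\widetilde\cA,\cB,\Pi)$ be admissible. Let $\cc\in L^\infty(Q;\R^{2\times2})$ and a constant matrix $J$ satisfy
\begin{equation}\label{coer}
\cc=\cc\Pi,\qquad \cc\kappa\cdot J\Pi\kappa\ge|\Pi\kappa|^2\quad(\kappa\in\R^2)\qquad\text{on }\cB .
\end{equation}
Put $p=3/2$. For every $R\ge1$ there are $C_R,\delta_R>0$ such that, for $0<\delta\le\delta_R$ and $t_0+2\delta\le T$, every Dirichlet solution of $\partial_tn=\widetilde\cA n$ on $I$ satisfies
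\begin{equation}\label{estN}
\|n(t_0+\delta)\|^2\le e^{C_R\delta^{-p}}\int_I\langle P\cc n,\cc n\rangle\,dt+e^{-R/\delta}\|n(t_0)\|^2 .
\end{equation}
If $\beta\in(0,1)$ and $\cB\subset\cO_1\cap\cO_3$, the same holds with $p=1$.
\end{prop}

\begin{proof}
Take $K=\max(K_0,R)$ and $g=\cc n$. By \eqref{coer} and \eqref{ext},
\[
X^2\le\iint_{I\times\cB}\rho^2g\cdot J\Pi n+C\eps^2 .
\]
Apply Lemma~\ref{lm:rep} with $\eta$ small, depending on $K$ but not on $\delta$, and then Lemma~\ref{lm:loc}. For all $0<h\le\eta\delta^2$ we get
\begin{equation}\label{key}
\|n(t_0+\delta)\|^2\le Ce^{2K/\delta}\int_I\|w_h(t)\|^2_{L^2(\cB)}\,dt+C\eps^2 .
\end{equation}
For small $\delta$, any fixed multiple of $\eps^2$ is at most $e^{-R/\delta}\|n(t_0)\|^2$.

If $\beta\in(0,1)$ and $\cB\subset\cO_1\cap\cO_3$, then $\|w_h\|^2_{L^2(\cB)}\le C\cQ(w_h)$. Averaging \eqref{key} in $h$ and using \eqref{aver} gives \eqref{estN} with $p=1$.

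In the general case, choose
\[
h=\eta\delta^2,\qquad \delta'=\Big(\frac{c_0\eta\,\delta^3}{2K}\Big)^{1/2},
\qquad\text{so that}\qquad \frac{c_0h}{(\delta')^2}=\frac{2K}\delta .
\]
For small $\delta$ we have $h\le\delta'\le\delta/2$, and hence $t+2\delta'\le T$ for $t\in I$. Proposition~\ref{prop:S}, applied to $g(t)$ at time $t$ with $\delta'$ in place of $\delta$, gives
\[
\|w_h(t)\|^2\le e^{C\delta^{-3/2}}\langle P(t)g(t),g(t)\rangle+Ce^{-4K/\delta}\|n(t_0)\|^2 .
\]
Inserted in \eqref{key}, the last term contributes $C\eps^2$. This proves \eqref{estN} with $p=3/2$.
\end{proof}

\section{Observability Inequality}\label{sec4}

Put $\cC(t)=\bb(t)^\top P(t)\bb(t)$. For $1\le p<2$, we consider the following property.
\begin{description}
\item[$(\mathbf E_p)$] For every $R\ge1$ there are $C_R,\delta_R>0$ such that, for $0<\delta\le\delta_R$, $t+2\delta\le T$, $f\in\HH$ and $m=S(\cdot,t)f$,
\[
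\|m(t+\delta)\|^2\le e^{C_R\delta^{-p}}\int_t^{t+\delta}\langle\cC m,m\rangle\,ds+e^{-R/\delta}\|f\|^2 .
\]
\end{description}
Estimates with such a remainder are the starting point of the Lebeau--Robbiano method in Miller's form \cite{Mil}. Here the estimate concerns only the mean of $q$. We convert it into a Poincar\'e-type inequality, and then use a differential inequality in the manner of Nash \cite{Nash}.

\begin{prop}\label{prop:obs}
Assume $(\mathbf E_p)$, and put $r=p/(2-p)$. For every $T_0\in(0,T]$ there are $M,C>0$ such that every $q=U(\cdot,0)f$, $f\in\HH$, satisfies
\begin{equation}\label{obs}
\sup_{0<t\le T}\ \exp(-Mt^{-r})\,\E\|q(t)\|^2\le C\,\E\int_0^{T_0}\|\cC q\|^2\,dt .
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1. An inequality for a fixed function.}
Let $t\le T_0/2$, $\varphi\in\VV$, $m=S(\cdot,t)\varphi$ and $\delta\le\min(1,T_0/4)$. By the equation and \eqref{energy},
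\[
|\langle m(t+\delta^2)-\varphi,\varphi\rangle|\le C\|\nabla\varphi\|\int_t^{t+\delta^2}\|\nabla m\|\,ds\le C\delta\|\varphi\|\,\|\nabla\varphi\| .
\]
Hence $\|\varphi\|\le\|m(t+\delta^2)\|+C\delta\|\nabla\varphi\|$. Fix $\nu>0$ with $C_0e^{-c_0\nu}\le1/2$. Lemma~\ref{lm:conv}, with $h=\delta^2$ and $\mu=\nu\delta^{-2}$, then gives
\begin{equation}\label{o1}
\|\varphi\|^2\le Ce^{2C_0\nu/\delta}\|m(t+\delta)\|^2+C\delta^2\|\nabla\varphi\|^2 .
\end{equation}
Use $(\mathbf E_p)$ with $R=2C_0\nu+1$. Since $\langle\cC m,m\rangle\le C\|\cC m\|\,\|\varphi\|$ and $p\ge1$, Young's inequality gives
\[
\|m(t+\delta)\|^2\le e^{C\delta^{-p}}\int_t^{t+\delta}\|\cC m\|^2ds+2e^{-R/\delta}\|\varphi\|^2 .
\]
We insert this in \eqref{o1} and absorb the resulting term $Ce^{-1/\delta}\|\varphi\|^2$. Thus there are $C_2>0$ and $\delta_1\in(0,T_0/4]$ such that, for $\delta\le\delta_1$,
\begin{equation}\label{o2}
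\|\varphi\|^2\le e^{C_2\delta^{-p}}\int_t^{t+\delta}\|\cC(s)S(s,t)\varphi\|^2ds+C\delta^2\|\nabla\varphi\|^2 .
\end{equation}

\noindent\textbf{Step 2. Passing to the stochastic system.}
Put $\mathcal E(t)=\E\|q(t)\|^2$, and let $\mathcal J$ be any number larger than $\E\int_0^{T_0}\|\cC q\|^2dt$. The operators $\cC(s)$ are deterministic. So \eqref{cond} and Jensen's inequality give
\[
\E\|\cC(s)S(s,t)q(t)\|^2\le\E\|\cC(s)q(s)\|^2 .
\]
Taking $\varphi=q(t)$ in \eqref{o2}, we obtain, for a.e.\ $t\le T_0/2$ and all $\delta\le\delta_1$,
\begin{equation}\label{o3}
\mathcal E(t)\le e^{C_2\delta^{-p}}\mathcal J+C\delta^2\,\E\|\nabla q(t)\|^2 .
\end{equation}
By It\^o's formula, $\mathcal E$ is absolutely continuous and
\begin{equation}\label{o4}
\mathcal E'\le-c\,\E\|\nabla q\|^2+C\mathcal E .
\end{equation}

\noindent\textbf{Step 3. A differential inequality.}
Set $L=\log(\mathcal E/2\mathcal J)$. Let $L_0\ge C_2\delta_1^{-p}$ be a large constant, independent of $q$ and $\mathcal J$. Where $L(t)>L_0$, choose $\delta=(C_2/L(t))^{1/p}$ in \eqref{o3}. The first term on the right becomes $\mathcal E/2$, so $\E\|\nabla q\|^2\ge cL^{2/p}\mathcal E$. By \eqref{o4}, if $L_0$ is large enough,
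\[
L'\le-cL^{2/p}\qquad\text{a.e.\ on }\{t\le T_0/2:\ L(t)>L_0\}.
\]
If $L(t)>L_0$ for some $t\le T_0/2$, it follows that $L>L_0$ on all of $[0,t]$. Since $2/p-1=1/r$, integration gives $L(t)^{-1/r}\ge ct$. Hence $L(t)\le L_0+Mt^{-r}$ on $(0,T_0/2]$, that is,
\[
\mathcal E(t)\le2e^{L_0}\exp(Mt^{-r})\,\mathcal J .
\]
For $t\ge T_0/2$, \eqref{o4} gives $\mathcal E(t)\le C\mathcal E(T_0/2)$. Letting $\mathcal J$ decrease to $\E\int_0^{T_0}\|\cC q\|^2dt$ proves \eqref{obs}.
\end{proof}

\section{Proof of the Main Results}\label{sec5}

\begin{lm}\label{lm:hum}
If $(\mathbf E_p)$ holds, then $\Phi^\beta$ is insensitizable through the noise with exponent $r=p/(2-p)$.
\end{lm}

\begin{proof}
By \eqref{obs} and the boundedness of $P$, every $q=U(\cdot,0)f$ satisfies
\[
\Big|\E\int_0^T\langle\xi,Pq\rangle\,dt\Big|^2\le C\,\E\iint_Q\exp(Mt^{-r})|\xi|^2\,dx\,dt\ \cdot\ \E\int_0^{T_0}\|\cC q\|^2dt .
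\]
So the map $\cC q\mapsto-\E\int_0^T\langle\xi,Pq\rangle\,dt$ is a well-defined bounded linear functional on a subspace of $L^2_\cF(0,T_0;\HH)$. By the Hahn--Banach and Riesz theorems, it is represented by some $v\in L^2_\cF(0,T_0;\HH)$. Extended by zero, $v$ satisfies \eqref{cost}. Since $\langle v,\cC q\rangle=\langle\bb v,P\bb q\rangle$, the control $u=\bb v$ satisfies \eqref{moment}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Take $\widetilde\cA=\cA$ and $\cc=\bb$. Under (N1), condition \eqref{coer} holds with $\Pi=\mathrm{Id}$. Under (N2), with $\pm b_{i2}\ge a_0$, it holds with $\Pi=\operatorname{diag}(0,1)$ and $J\kappa=\pm a_0^{-1}\kappa_2\,\mathbf e_i$, where $\mathbf e_i$ is the $i$-th basis vector. The case of exchanged indices is the same.

In each case $(\cA,\cB,\Pi)$ is admissible. Proposition~\ref{prop:N} therefore gives $(\mathbf E_{3/2})$. It gives $(\mathbf E_1)$ when $\beta\in(0,1)$ and $\cB\subset\cO_1\cap\cO_3$. Lemma~\ref{lm:hum} yields the exponents $3$ and $1$, respectively.
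\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Assumption (S) holds in all cases. Indeed, for $\beta\in(0,1)$ we have (S2) if $a_{21}\ne0$, its mirror image if $a_{12}\neq0$, and (S1) otherwise. Let $(\phi_k)$ be an orthonormal basis of eigenfunctions of $-\cL$, and put $A_k=A-\lambda_kD$. A solution of $\partial_tm=\cA m$ has the form $m=\sum_km^k(t)\phi_k$, with $(m^k)'=A_km^k$. The implication (i)$\Rightarrow$(ii) is immediate.

\smallskip\noindent\textbf{Step 1. (ii)$\Rightarrow$(iii).}
Suppose that the rank condition fails at $\lambda_k$. Choose $\kappa\ne0$ with $\bb_0\kappa=\bb_0A_k\kappa=0$. By the Cayley--Hamilton theorem, the function $q(t)=e^{tA_k}\kappa\,\phi_k$ satisfies $\bb q\equiv0$. Hence $q=U(\cdot,0)(\kappa\phi_k)$. Take $\xi=\chi_{(T/4,T/2)}\,q$. For every control $u$, the left-hand side of \eqref{moment} equals
\[
\int_{T/4}^{T/2}\langle Pq,q\rangle\,dt ,
\]
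which is positive by Proposition~\ref{prop:S}. So (ii) fails.

\smallskip\noindent\textbf{Step 2. (iii)$\Rightarrow$(i).}
Choose a ball $\cB\Subset G$ on which $\pm b\ge a_0>0$. If $\bb_0$ is invertible, then (N1) holds and Theorem~\ref{thm1} applies. Otherwise $\bb_0$ has rank one, say $\bb_0=\mathbf e\,\ell^\top$ with $|\mathbf e|=1$. Put $\alpha_i^k=a_{ii}-d_i\lambda_k$, and define
\[
\mathcal K_k=\begin{pmatrix}\ell^\top(A_k-\alpha_2^k)\\ \ell^\top\end{pmatrix},
\qquad n=\sum_k(\mathcal K_km^k)\,\phi_k,\qquad m=S(\cdot,t)f .
\]
The Cayley--Hamilton theorem reads $(A_k-\alpha_2^k)(A_k-\alpha_1^k)=a_{12}a_{21}\mathrm{Id}$. Therefore, at times $s>t$,
\[
\partial_sn_1=d_1\cL n_1+a_{11}n_1+a_{12}a_{21}n_2,\qquad
\partial_sn_2=d_2\cL n_2+n_1+a_{22}n_2 .
\]
Let $\widetilde\cA$ be the operator of this system, and let $\Pi=\operatorname{diag}(0,1)$. Since $\widetilde a_{21}=1$, the triple $(\widetilde\cA,\cB,\Pi)$ is admissible. Moreover $\bb m=\cc n$, where $\cc\kappa=b(x)\kappa_2\,\mathbf e$. Condition \eqref{coer} holds with $J\kappa=\pm a_0^{-1}\kappa_2\,\mathbf e$.

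It remains to compare $m$ and $n$. The entries and the determinant of $\mathcal K_k$ are affine functions of $\lambda_k$. By (iii) the determinant is nonzero for every $k$. Since $\lambda_k\to\infty$, it is bounded away from zero. Thus $|\mathcal K_k|+|\mathcal K_k^{-1}|\le C\lambda_k$. Also $|e^{sA_k}|\le Ce^{-cs\lambda_k}$ for $0\le s\le T$. It follows that
\[
\|n(t+\delta/3)\|\le C\delta^{-1}\|f\|,\qquad \|m(t+\delta)\|\le C\delta^{-1}\|n(t+2\delta/3)\| .
\]
Proposition~\ref{prop:N}, applied on $(t+\delta/3,t+2\delta/3)$, now gives for small $\delta$
\[
\|m(t+\delta)\|^2\le e^{C\delta^{-3/2}}\int_t^{t+\delta}\langle\cC m,m\rangle\,ds+C\delta^{-4}e^{-3R/\delta}\|f\|^2 ,
\]
with $C$ depending on $R$. This implies $(\mathbf E_{3/2})$, and Lemma~\ref{lm:hum} gives (i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABDG} F. Ammar-Khodja, A. Benabdallah, C. Dupaix, and M. Gonz\'alez-Burgos. A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems. \emph{J. Evol. Equ.}, \textbf{9} (2009), 267--291.

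\bibitem{BT} C. Bardos and L. Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.}, \textbf{50} (1973), 10--25.

\bibitem{BBEO} M. Baroun, S. Boulite, A. Elgrou, and O. Oukdach. Insensitizing controls for stochastic parabolic equations with dynamic boundary conditions. \emph{IMA J. Math. Control Inform.}, \textbf{42} (2025); arXiv:2411.18501.

\bibitem{BF} O. Bodart and C. Fabre. Controls insensitizing the norm of the solution of a semilinear heat equation. \emph{J. Math. Anal. Appl.}, \textbf{195} (1995), 658--683.

\bibitem{BEMR} S. Boulite, A. Elgrou, L. Maniar, and A. Rhandi. Carleman estimates for backward anisotropic stochastic parabolic equations with general dynamic boundary conditions and applications. arXiv:2510.12345 (2025).

\bibitem{BER} S. Boulite, A. Elgrou, and A. Rhandi. Insensitizing control problems for coupled stochastic parabolic systems with state and gradient observations. arXiv:2609.02712 (2026).

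\bibitem{Fad} M. Fadili. A noncommunicative Kalman condition for null controllability of backward stochastic parabolic systems. arXiv:2608.01836 (2026).

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov. \emph{Controllability of Evolution Equations}. Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GBdT} M. Gonz\'alez-Burgos and L. de Teresa. Controllability results for cascade systems of $m$ coupled parabolic PDEs by one control force. \emph{Port. Math.}, \textbf{67} (2010), 91--113.

\bibitem{Gue} S. Guerrero. Null controllability of some systems of two parabolic equations with one control force. \emph{SIAM J. Control Optim.}, \textbf{46} (2007), 379--394.

\bibitem{HL} F. Huang and Z. Liu. A counterexample to single-control null controllability of stochastic heat equations. arXiv:2611.34337 (2026).

\bibitem{Ich} A. Ichikawa. Dynamic programming approach to stochastic evolution equations. \emph{SIAM J. Control Optim.}, \textbf{17} (1979), 152--174.

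\bibitem{KdT} O. Kavian and L. de Teresa. Unique continuation principle for systems of parabolic equations. \emph{ESAIM Control Optim. Calc. Var.}, \textbf{16} (2010), 247--274.

\bibitem{Lions} J.-L. Lions. Remarques pr\'eliminaires sur le contr\^ole des syst\`emes \`a donn\'ees incompl\`etes. In \emph{Actas del Congreso de Ecuaciones Diferenciales y Aplicaciones}, Universidad de M\'alaga, 1989, 43--54.

\bibitem{LW} Q. L\"u and Y. Wang. Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient. arXiv:2609.28937 (2026).

\bibitem{Mil} L. Miller. A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. \emph{Discrete Contin. Dyn. Syst. Ser. B}, \textbf{14} (2010), 1465--1485.

\bibitem{Nash} J. Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, \textbf{80} (1958), 931--954.

\bibitem{TZ} S. Tang and X. Zhang. Null controllability for forward and backward stochastic parabolic equations. \emph{SIAM J. Control Optim.}, \textbf{48} (2009), 2191--2216.

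\bibitem{dT} L. de Teresa. Insensitizing controls for a semilinear heat equation. \emph{Comm. Partial Differential Equations}, \textbf{25} (2000), 39--72.

\bibitem{YS} Y. Yan and F. Sun. Insensitizing controls for a forward stochastic heat equation. \emph{J. Math. Anal. Appl.}, \textbf{384} (2011), 138--150.

\end{thebibliography}
\end{document}
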